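# Kernel Norms, Splines, and the Limits of Smoothing on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the squared norm of a kernel on $S^{n-1}$ is a nonnegative combination of the spline functionals $\int f\Delta^m f$, $m=0,1,2,\dots$. For the Gaussian kernel of width $\sigma$, we prove that this holds if $\sigma\ge 20/\sqrt n$ and fails if $\sigma\le 1/(5\sqrt n)$, although on $\mathbb R^n$ it holds for every width. We also settle the question for the kernel $(1+\langle x,t\rangle)^d$ and for the Poisson and Matérn kernels.

## 1 Introduction

A kernel method is usually justified by saying that its penalty $\|f\|_K^2$ measures the roughness of $f$. For the Gaussian kernel $K(x,t)=\exp(-\|x-t\|^2/\sigma^2)$ on $\mathbb R^n$, this statement is an identity [11], [8]:
$$\|f\|_K^2=(\sigma\sqrt\pi)^{-n}\sum_{m=0}^\infty\frac{(\sigma^2/4)^m}{m!}\int_{\mathbb R^n}f\,\Delta^m f\,dx. \tag{1}$$
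Here $\Delta$ is the nonnegative Laplacian. Gaussian regularization is thus spline smoothing of all orders at once, with a positive weight on each order.

Minh, Niyogi and Yao [6, Section 5] asked whether the norms of closed-form kernels on the sphere likewise correspond to smoothness functionals. They answered by comparing spectra. The eigenvalues of the polynomial kernel decrease with the order of the spherical harmonic, as those of a spline kernel do, and so do the eigenvalues of the Gaussian kernel when $\sigma\ge(2/n)^{1/2}$. We determine how far this comparison can be strengthened to an identity like (1). When such an identity holds, with integer orders and nonnegative weights, we say that the kernel is of *spline type*.

Our results hold for every $n\ge2$.

1. The Gaussian kernel on $S^{n-1}$ is of spline type if $\sigma\ge20/\sqrt n$ (Theorem 1), and it is not if $\sigma\le1/(5\sqrt n)$ (Theorem 2). The scale $n^{-1/2}$ in [6] is therefore, up to absolute constants, the scale at which the identity is lost. The failure occurs for narrow kernels, where the sphere most resembles $\mathbb R^n$.

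2. For $\sigma\le1/(5\sqrt n)$, Theorem 2 also measures the failure. The smallest relative error attainable with nonnegative weights lies between $e^{-16/\sigma^2}$ and $e^{-1/(5\sigma^2)}$. Exact expansions with signed weights exist, but each of them involves cancellation by a factor of at least $e^{0.3/\sigma^2}$.

3. The kernel $(1+\langle x,t\rangle)^d$ is always of spline type. The Poisson kernel with parameter $r$ is of spline type exactly when $r\le e^{-\pi}$. A Matérn kernel restricted to the sphere never is (Section 4).

Earlier work on spheres and manifolds mostly starts from a functional and derives its kernel. Examples are splines [10], [1], polynomials in $\Delta$ [3], and Sobolev and diffusion spaces [2]. The closest result we know in the other direction is that of Hartman and Watson [4]: for every $\sigma$, the Gaussian kernel on the sphere is a positive mixture of heat kernels. In particular, its eigenvalues decrease for every $\sigma$. That theorem decomposes the kernel, and Theorem 2 shows that the analogous decomposition of the norm can fail.

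**Notation:** Let $\mu$ be the uniform probability measure on $S^{n-1}$. We put
$$a=\frac{n-2}{2},\qquad \nu_k=k+a,\qquad \xi_k=k(k+n-2)=\nu_k^2-a^2 .$$
Thus $\xi_k$ is the eigenvalue of $\Delta$ on spherical harmonics of order $k$. The modified Bessel functions are denoted by $I_\nu$ and $\mathcal K_\nu$.

## 2 Kernels of Spline Type

Write $f=\sum_kf_k$ for the decomposition of $f\in L^2_\mu$ into spherical harmonics. Let $K$ be a continuous, rotation-invariant, positive definite kernel, with Mercer eigenvalue $\lambda_k$ on the harmonics of order $k$. Its squared norm and the spline functionals are
$$\|f\|_K^2=\sum_{k\ge0}\frac{\|f_k\|_2^2}{\lambda_k},\qquad J_m(f)=\int f\Delta^mf\,d\mu=\sum_{k\ge0}\xi_k^m\|f_k\|_2^2 .$$
Terms with $f_k=0$ are omitted, and $0^0=1$. Both quantities may be infinite. The space $\mathcal H_K$ consists of the functions with $\|f\|_K<\infty$.

**Definition 1.** *A spline series is a functional $J=\sum_{m\ge0}c_mJ_m$ with all $c_m\ge0$. The kernel $K$ is of spline type if $\|\cdot\|_K^2$ equals a spline series on $L^2_\mu$. The defect $\delta(K)$ is the infimum of the numbers $\delta\ge0$ for which some spline series satisfies*
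$$\big|J(f)-\|f\|_K^2\big|\le\delta\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K .$$

**Observation 1.** *Put $F(\xi)=\sum_mc_m\xi^m$. By Tonelli's theorem, $J=\|\cdot\|_K^2$ if and only if $F(\xi_k)=1/\lambda_k$ for all $k$. If all $\lambda_k>0$, the inequality in Definition 1 holds if and only if $|\lambda_kF(\xi_k)-1|\le\delta$ for all $k$. Neither spline type nor the defect changes when $K$ is multiplied by a positive constant.*

*Example 1.* The heat kernel has $\lambda_k=e^{-t\xi_k}$. It is of spline type for every $t>0$, with $c_m=t^m/m!$.

## 3 The Gaussian Kernel

In this section $K(x,t)=\exp(-\|x-t\|^2/\sigma^2)$ on $S^{n-1}$. By [6, Theorem 2],
$$\lambda_k=\Gamma(n/2)\,(2/z)^ae^{-z}I_{\nu_k}(z),\qquad z=2/\sigma^2 . \tag{2}$$

**Theorem 1.** *Let $n\ge2$ and $\sigma\ge20/\sqrt n$. Then $K$ is of spline type.*

**Theorem 2.** *Let $n\ge2$ and $0<\sigma\le1/(5\sqrt n)$.*

*(i) The kernel $K$ is not of spline type. More precisely,*
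$$e^{-16/\sigma^2}\le\delta(K)\le e^{-1/(5\sigma^2)} .$$

*(ii) There are real numbers $c_m$ such that $\|Y\|_K^2=\sum_mc_mJ_m(Y)$ for every spherical harmonic $Y$. For any such numbers, some spherical harmonic $Y\ne0$ satisfies*
$$\sum_m|c_m|J_m(Y)\ge e^{0.3/\sigma^2}\|Y\|_K^2 .$$

*Remark 1.* The weights are far from unique, since one may add to $F$ any entire function that vanishes at all the $\xi_k$. Finding a negative weight in one expansion would therefore not prove Theorem 2. We instead construct a single finite linear test that excludes all spline series.

*Remark 2.* The test uses only harmonics of orders $1\le k\le8/\sigma^2+1$. The lower bounds therefore hold already for bandlimited functions of mean zero. They are unaffected by adding a multiple of $(\int f\,d\mu)^2$ to the functional, as is done in the spline norms of [6].

*Remark 3.* We have not optimized the constants. We do not decide the range $1/5<\sigma\sqrt n<20$, which contains the value $\sqrt2$ of [6]. We also leave open what happens when non-integer orders $m$ are allowed.

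## 4 Other Kernels in Closed Form

The polynomial kernel is elementary. The following identity is a consequence of Euler's product for the Gamma function, and we include it for comparison.

**Proposition 1.** *Let $n\ge2$, $d\in\mathbb N$ and $K(x,t)=(1+\langle x,t\rangle)^d$. Then $K$ is of spline type, with*
$$\sum_mc_m\xi^m=\frac1{\lambda_0}\prod_{j>d}\Big(1-\frac{\xi}{\xi_j}\Big)^{-1}. \tag{3}$$

*Example 2 ($n=3$).* On $S^2$, the expansion begins
$$\|f\|_K^2=2^{-d}\Big((d+1)\int f^2d\mu+\int|\nabla f|^2d\mu+\cdots\Big).$$

For the Poisson kernel the threshold can be found exactly, and it does not depend on the dimension.

**Theorem 3.** *Let $n\ge2$ and $0<r<1$. The kernel $(1-r^2)(1-2r\langle x,t\rangle+r^2)^{-n/2}$, whose eigenvalues are $r^k$, is of spline type if and only if $r\le e^{-\pi}$.*

**Theorem 4.** *Let $n\ge2$ and $\alpha,\kappa>0$. The Matérn kernel $\|x-t\|^\alpha\mathcal K_\alpha(\kappa\|x-t\|)$ on $S^{n-1}$ is not of spline type.*

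## A Proofs of Results

We use standard facts on Gamma and Bessel functions from [7, Chapters 5 and 10]. One of these is $0<I_\nu(z)\le I_0(z)\le e^z$ for $\nu\ge0$ and $z>0$. The argument $z$ is omitted when it is fixed.

By (2) and Observation 1, Theorems 1 and 2 concern interpolation at the nodes $\xi_k$ of the function
$$G(\xi)=1/I_\nu(z),\qquad \nu=\sqrt{\xi+a^2},\quad \xi\ge0 .$$
Both proofs rest on splitting $G$ into a power series with nonnegative coefficients and a bounded remainder.

### A.1 A Decomposition of $1/I_\nu$

Let $\varphi(s)=e^{-z\cosh s}$, so that $\mathcal K_\nu=\int_0^\infty\varphi(s)\cosh(\nu s)\,ds$.

**Lemma 1.** *Let $z>0$ and $\tau\ge0$.*

*(i) We have $|\mathcal K_{i\tau}(z)|\le e^{-\theta\tau}\mathcal K_0(z\cos\theta)$ for $0\le\theta<\pi/2$, and $\mathcal K_0(z)\le\sqrt{\pi/(2z)}\,e^{-z}$.*

*(ii) If $\tau\le z$, then $\mathcal K_{i\tau}(z)>0$.*

*(iii) If $z\ge100$ and $\tau\le1$, then $\mathcal K_{i\tau}(z)\ge0.99\,e^{-z-1}/\sqrt z$.*

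*Proof.* (i) In $\frac12\int_{\mathbb R}\varphi(s)e^{i\tau s}ds$, move the contour to $\mathbb R+i\theta$. For the second bound use $\cosh s\ge1+s^2/2$.

(ii) The function $v(t)=\mathcal K_{i\tau}(e^t)$ satisfies $v''=(e^{2t}-\tau^2)v$, is positive for large $t$, and tends to $0$. Suppose its last zero $t_0$ satisfied $e^{t_0}\ge\tau$. Then $v$ would be positive and convex on $(t_0,\infty)$ and vanish at both ends, which is impossible.

(iii) We have $\int_0^\infty s^2\varphi\,ds\le\int_0^\infty s\sinh s\,\varphi\,ds=\mathcal K_0/z$. Since $\cos\tau s\ge1-s^2/2$, it follows that $\mathcal K_{i\tau}\ge(1-\frac1{2z})\mathcal K_0$. Finally, $\varphi\ge e^{-z-1}$ on $[0,z^{-1/2}]$. □

The product formula for Bessel functions [7, (10.31.3)] gives
$$|I_{i\tau}|^2=\frac{\sinh\pi\tau}{\pi\tau}\,S(\tau),\qquad S(\tau)=\sum_{j\ge0}\binom{2j}{j}\frac{(z/2)^{2j}}{\prod_{l=1}^j(l^2+\tau^2)} . \tag{4}$$
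Put $w(\tau)=2/(\pi S(\tau))$. Since $1\le S(\tau)\le S(0)=I_0^2$,
$$\frac2\pi e^{-2z}\le w(\tau)\le\frac2\pi . \tag{5}$$
Define $C_m(s)$ by $\cosh(s\sqrt{\xi+a^2})=\sum_mC_m(s)\xi^m$, that is,
$$C_m(s)=\sum_{j\ge m}\binom jm a^{2(j-m)}\frac{s^{2j}}{(2j)!} . \tag{6}$$

**Lemma 2.** *For $\xi\ge0$ we have $G(\xi)=E(\xi)+R(\xi)$, where*
$$R(\xi)=\int_0^\infty\Big(1-\frac{\tau^2}{\xi+a^2+\tau^2}\Big)\mathcal K_{i\tau}\,w(\tau)\,d\tau \tag{7}$$
*and $E(\xi)=\sum_me_m\xi^m$ is entire, with*
$$e_m\ge\int_0^\infty z\cosh s\,\varphi(s)\,C_m(s)\,ds>0. \tag{8}$$

*Proof.* We first show that $I_\nu(z)\ne0$ for $\operatorname{Re}\nu\ge0$. On the imaginary axis this follows from (4). For $\operatorname{Re}\nu>0$, Bessel's equation for $u(r)=I_\nu(r)$ gives
$$zu'(z)\overline{u(z)}=\int_0^zr(|u'|^2+|u|^2)\,dr+\nu^2\int_0^z|u|^2\frac{dr}r .$$
If $u(z)=0$, then $\nu^2$ is a negative real number, which is impossible.

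Hence $h(\nu)=zI_\nu'/I_\nu-\nu=zI_{\nu+1}/I_\nu$ is holomorphic on the closed right half-plane. It is $O(1/|\nu|)$ there, by the power series of $I_\nu$. The Wronskian $I_\nu'I_{-\nu}-I_\nu I_{-\nu}'=2\sin(\pi\nu)/(\pi z)$ and (4) give
$$\operatorname{Im}h(i\tau)=\tau/S(\tau)-\tau .$$
For $\nu>0$, apply Cauchy's formula on the half-plane at $\nu$ and at $-\nu$, and subtract. This yields
$$h(\nu)=-\frac2\pi\int_0^\infty\frac{\tau\operatorname{Im}h(i\tau)}{\nu^2+\tau^2}\,d\tau=\int_0^\infty\frac{\tau^2}{\nu^2+\tau^2}\Big(\frac2\pi-w(\tau)\Big)d\tau .$$
By monotone convergence the last formula also holds at $\nu=0$. Subtracting that case, we obtain
$$\frac{zI_\nu'}{I_\nu}=h(0)+\int_0^\infty\frac{\nu^2}{\nu^2+\tau^2}\,w(\tau)\,d\tau,\qquad h(0)>0 . \tag{9}$$
Representations of Bessel quotients of this kind are classical, see for example [5], and we claim no novelty for (9).

The Wronskian of $I_\nu$ and $\mathcal K_\nu$ gives $1/I_\nu=-z\mathcal K_\nu'+\mathcal K_\nu\, zI_\nu'/I_\nu$. By (9), the function $E=G-R$ is therefore
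$$E=-z\mathcal K_\nu'+h(0)\mathcal K_\nu+\nu^2\int_0^\infty\frac{\mathcal K_\nu-\mathcal K_{i\tau}}{\nu^2+\tau^2}\,w(\tau)\,d\tau . \tag{10}$$
From the identity
$$\frac{\cosh\nu t-\cos\tau t}{\nu^2+\tau^2}=\int_0^t\cosh(\nu s)\frac{\sin\tau(t-s)}{\tau}\,ds$$
we get
$$\frac{\mathcal K_\nu-\mathcal K_{i\tau}}{\nu^2+\tau^2}=\int_0^\infty V_\tau(s)\cosh(\nu s)\,ds,\qquad V_\tau(s)=\int_0^\infty\varphi(s+t)\frac{\sin\tau t}\tau\,dt .$$
Because $\varphi$ is decreasing, $V_\tau\ge0$.

By (6) and Tonelli's theorem, each term of (10) is thus a power series in $\xi$ with nonnegative coefficients. Their sum is finite for every $\xi\ge0$, so it is entire. The coefficients of the first term are the integrals in (8). □

### A.2 Proof of Theorem 1

We replace $R$ by an entire function that agrees with it at the nodes. We then show that the coefficients of $E$ dominate those of the replacement.

**Lemma 3.** *Let $T$ be a real random variable, and write $T=\Theta+2\pi\ell$ with $\Theta\in(-\pi,\pi]$ and $\ell\in\mathbb Z$. The entire function*
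$$P_T(\xi)=\mathbb E\big[(-1)^{n\ell}\cos\big(\Theta\sqrt{\xi+a^2}\big)\big]$$
*satisfies $P_T(\xi_k)=\mathbb E\cos(\nu_kT)$ for all $k\ge0$. Its $m$-th Taylor coefficient has absolute value at most $C_m(\pi)\,\mathbb E(\Theta/\pi)^{2m}$.*

*Proof.* The first claim holds because $2\pi\ell\nu_k=\pi\ell(2k+n-2)$. By (6), the $m$-th coefficient of $\cos(\Theta\sqrt{\xi+a^2})$ is bounded in absolute value by $C_m(|\Theta|)\le(\Theta/\pi)^{2m}C_m(\pi)$. □

Let $T_\tau$ have density $\frac\tau2e^{-\tau|t|}$, so that $\mathbb E\cos(\nu T_\tau)=\tau^2/(\nu^2+\tau^2)$. Define
$$F(\xi)=\sum_mc_m\xi^m=E(\xi)+\int_0^\infty\big(1-P_{T_\tau}(\xi)\big)\mathcal K_{i\tau}\,w(\tau)\,d\tau . \tag{11}$$
By Lemmas 1–3, for every $z>0$ this function is entire and $F(\xi_k)=G(\xi_k)$ for all $k$. In particular $c_0=G(0)>0$. It remains to prove that $c_m\ge0$ for $m\ge1$ when $z\le n/200$.

**The remainder.** The folded variable $\Theta_\tau$ has density proportional to $\cosh\tau(\pi-|\theta|)$. This decreases in $|\theta|$, so $\mathbb E\Theta_\tau^2\le\pi^2/3$. Also $\mathbb E\Theta_\tau^2\le\mathbb ET_\tau^2=2/\tau^2$. Using $|\mathcal K_{i\tau}|\le\mathcal K_0$ and (5), we find for $m\ge1$ that
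$$\frac{|c_m-e_m|}{C_m(\pi)}\le\frac2\pi\mathcal K_0\int_0^\infty\min\Big(\frac13,\frac2{\pi^2\tau^2}\Big)d\tau=\frac{4\sqrt6}{3\pi^2}\mathcal K_0<\frac{\mathcal K_0}3 . \tag{12}$$

**The main term.** Put $q(s)=C_1(s)/C_1(\pi)$. This equals $s\sinh(as)/(\pi\sinh(a\pi))$ if $a>0$, and $(s/\pi)^2$ if $a=0$. We claim that
$$C_m(s)/C_m(\pi)\ge q(s)\qquad(s\ge\pi,\ m\ge1).$$
This is clear for $a=0$. For $a>0$, the left side is the average of the nondecreasing sequence $(s/\pi)^{2j}$, $j\ge1$, with weights proportional to $\binom jm(a\pi)^{2j}/(2j)!$. The ratio $\binom jm/\binom j1$ is nondecreasing in $j$, so the claim follows from Chebyshev's sum inequality.

Let $b=z\cosh\pi$. The hypothesis gives $b\le0.116(a+1)$. By (8) and an integration by parts,
$$\frac{e_m}{C_m(\pi)}\ge Q:=\int_\pi^\infty z\sinh s\,\varphi\,q\,ds=e^{-b}+\int_\pi^\infty\varphi\,q'\,ds\ge e^{-b}+\frac2\pi\int_\pi^\infty\varphi\,ds . \tag{13}$$
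The last step uses $q'\ge2/\pi$ on $[\pi,\infty)$, which follows from (6). Consequently
$$\mathcal K_0\le\pi+\int_\pi^\infty\varphi\,ds\le\pi+\frac\pi2(Q-e^{-b}).$$
By (12) we need only $3Q\ge\mathcal K_0$, so it suffices to prove
$$(3-\pi/2)\,Q\ge\pi(1-e^{-b}/2). \tag{14}$$

**The case $n=2$.** Here $e^{-b}\ge0.89$, and $\varphi\ge e^{-eb}\ge0.72$ on $[\pi,\pi+1]$. So (13) gives $Q\ge1.34$. The left side of (14) exceeds $1.9$, while the right side is below $1.75$.

**The case $n\ge3$.** Here $a\ge1/2$. Substitute $u=z\cosh s$. For $s\ge\pi$ we have $e^{s-\pi}\ge u/b$ and $q(s)\ge(s/\pi)e^{a(s-\pi)}$. Writing $\psi=\Gamma'/\Gamma$, we obtain
$$Q\ge\int_b^\infty e^{-u}\Big(\frac ub\Big)^a\Big(1+\frac{\log(u/b)}\pi\Big)du\ge\frac{\Gamma(a+1)}{b^a}\Big(1+\frac{\psi(a+1)-\log b}\pi\Big)-\frac b{a+1}.$$
The second inequality holds because the integrand is at most $(u/b)^a$ on $(0,b)$.

We now use $\psi(t)\ge\log t-1/t$ and its integrated form $\Gamma(a+1)\ge((a+1)/e)^a$. They give
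$$Q\ge(0.116e)^{-1/2}\Big(1+\frac{\log(1/0.116)-2/3}\pi\Big)-0.116>2.4 .$$
Since $2.4(3-\pi/2)>\pi$, inequality (14) follows. □

### A.3 Proof of Theorem 2

The hypothesis says that $z\ge50n$. Hence
$$z\ge100,\qquad a\le z/100,\qquad a+2\le z/50,\qquad z^2\le e^{0.1z}.$$

**Lemma 4.** *For all $\xi\ge0$, $|R(\xi)|\le e^{-z/10}G(\xi)$.*

*Proof.* Since $G\ge e^{-z}$, it suffices to show that $\int_0^\infty|\mathcal K_{i\tau}|w\,d\tau\le e^{-1.1z}$.

For $\tau\le z/2$, keep only the term $j=\lfloor z/4\rfloor$ of (4):
$$S(\tau)\ge\frac1{2j+1}\Big(\frac{z^2}{j^2+\tau^2}\Big)^j\ge\frac{3.2^{\,z/4-1}}{z/2+1}.$$
As $|\mathcal K_{i\tau}|\le e^{-z}$, the integral over $[0,z/2]$ is at most $z^2e^{-1.29z}\le e^{-1.19z}$.

By Lemma 1(i) with $\theta=\pi/6$, the remaining integral is at most
$$\frac{12}{\pi^2}e^{-\pi z/12}\mathcal K_0(\sqrt3z/2)\le e^{-1.12z}.$$
The two bounds add up to less than $e^{-1.1z}$. □

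Taking $F=E$ in Observation 1 gives $\delta(K)\le e^{-z/10}=e^{-1/(5\sigma^2)}$.

For the lower bounds, we construct a linear functional that is small on power series with controlled coefficients but large on $R$. Choose $N$ so that $W=\nu_{N+1}$ lies in $[4z,4z+1)$, and put $\rho=\xi_{N+1}=W^2-a^2$. Then $W\le4.01z$ and $4\rho\le4W^2\le e^{0.14z}$. Define
$$H(\xi)=\frac{\rho^N\prod_{k=3}^N(1-\xi\xi_k/\rho^2)}{\prod_{k=1}^N(\xi-\xi_k)},\qquad\beta_k=\operatorname{Res}_{\xi_k}H,\qquad\Lambda(g)=\sum_{k=1}^N\beta_k\,g(\xi_k).$$
Apart from two factors, $H$ is the reciprocal of a Blaschke product for the disc $|\xi|<\rho$.

**Lemma 5.** *(i) If $g(\xi)=\sum_mg_m\xi^m$ converges absolutely at $\rho$, then $|\Lambda(g)|\le e^{0.14z}\sum_m|g_m|\rho^m$.*

*(ii) $\sum_{k=1}^N|\beta_k|\le e^{8.16z}$.*

*(iii) $G(\xi_k)\le e^{4.38z}$ for $0\le k\le N+1$.*

*Proof.* (i) On $|\xi|=\rho$ we have $\rho|1-\xi\xi_k/\rho^2|=|\xi-\xi_k|$. Since $\xi_1<\xi_2=2n\le\rho/2$, on this circle
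$$|H(\xi)|=\frac{\rho^2}{|\xi-\xi_1||\xi-\xi_2|}\le4 .$$
The residue theorem now gives $|\Lambda(\xi^m)|\le4\rho^{m+1}$.

(ii) We have $|\xi_k-\xi_j|\ge|k^2-j^2|$ and
$$\prod_{1\le j\le N,\ j\ne k}|k^2-j^2|=\frac{(N-k)!(N+k)!}{2k^2}.$$
The factors $1-\xi_k\xi_j/\rho^2$ lie in $(0,1)$. Therefore
$$\sum_k|\beta_k|\le\frac{2N^2\rho^N4^N}{(2N)!}\le2N^2\Big(\frac{eW}N\Big)^{2N}\le2W^2e^{2W}\le e^{8.16z}.$$

(iii) The first term of the series for $I_\nu$ gives $1/I_\nu\le\Gamma(\nu+1)(2/z)^\nu$. This bound is log-convex in $\nu$ and equals $1$ at $\nu=0$. At $\nu=W$, Stirling's formula shows that it is at most
$$e\sqrt W\Big(\frac{2W}{ez}\Big)^W\le e^{0.04z}\Big(\frac{8.02}e\Big)^{4.01z}\le e^{4.38z}.\qquad\square$$

**Lemma 6.** $|\Lambda(G)|\ge e^{4.68z}$.

*Proof.* Since $H(\xi)=O(\xi^{-2})$ at infinity, the residue theorem gives $\Lambda(1)=0$ and $\Lambda\big(1/(\xi+y)\big)=-H(-y)$ for $y\ge0$. By (7),
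$$(-1)^N\Lambda(R)=\int_0^\infty\tau^2\,\mathcal K_{i\tau}\,w(\tau)\,\eta(\tau)\,d\tau, \tag{15}$$
where
$$\eta(\tau)=\prod_{k=1}^N\frac\rho{\nu_k^2+\tau^2}\ \prod_{k=3}^N\Big(1+\frac{(a^2+\tau^2)\xi_k}{\rho^2}\Big).$$
The function $\eta$ is positive. It is also decreasing, because $(\rho^2+y\xi_k)/(\xi_k+y)$ decreases in $y$ when $\xi_k<\rho$. We split the integral in (15) into three parts.

*The range $0\le\tau\le1$.* We use $\nu_k^2+1\le(\nu_k+1)^2$. The numbers $\nu_k+1$ run from $a+2$ to $W$ in unit steps, so comparison with an integral gives
$$\log\eta(1)\ge N\log\Big(1-\frac{a^2}{W^2}\Big)+2\int_{a+2}^W\log\frac Wt\,dt\ge-\frac{2a^2}W+2\int_{z/50}^{4z}\log\frac{4z}t\,dt .$$
The last integral equals $4z-\frac z{50}\log(200e)\ge3.874z$, so $\eta(1)\ge e^{7.74z}$. By Lemma 1(iii) and (5), this range contributes at least
$$\frac13\cdot\frac{0.99\,e^{-z-1}}{\sqrt z}\cdot\frac2\pi e^{-2z}\cdot e^{7.74z}\ge\frac{e^{4.74z}}{13\sqrt z}\ge e^{4.69z}.$$

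*The range $1\le\tau\le z$.* The contribution is nonnegative, by Lemma 1(ii).

*The range $\tau\ge z$.* Using $\nu_k\ge k$, $\xi_k\le\rho$ and $N/\rho\le1/W$, we obtain
$$\log\eta(z)\le\int_0^W\log\frac{W^2+z^2}{t^2+z^2}\,dt+\frac{a^2+z^2}W=2W-2z\arctan\frac Wz+\frac{a^2+z^2}W .$$
Since $\arctan4>1.3258$, this is at most $5.62z$. By Lemma 1(i) with $\theta=1$, the contribution has absolute value at most
$$e^{5.62z}\cdot\frac2\pi\,\mathcal K_0(z\cos1)\,(z^2+2z+2)e^{-z}\le e^{5.62z}z^2e^{-1.54z}\le e^{4.18z}.$$

Thus $|\Lambda(R)|\ge e^{4.69z}-e^{4.18z}$. The coefficients of $E$ are nonnegative, and $E(\rho)\le2G(\rho)$ by Lemma 4. Lemma 5 therefore gives $|\Lambda(E)|\le2e^{4.52z}$. It follows that
$$|\Lambda(G)|\ge e^{4.69z}-e^{4.18z}-2e^{4.52z}\ge e^{4.68z}.\qquad\square$$

*Proof (**of the lower bound in (i)**).* Suppose that $F$ has nonnegative coefficients and that
$$|F(\xi_k)-G(\xi_k)|\le\delta\,G(\xi_k)\qquad(1\le k\le N+1).$$
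We may assume that $\delta\le1$. Then $F(\rho)\le2G(\rho)$, so $|\Lambda(F)|\le2e^{4.52z}$ by Lemma 5. Lemmas 5 and 6 give
$$e^{4.67z}\le|\Lambda(G-F)|\le\delta\,e^{8.16z}e^{4.38z}.$$
Hence $\delta\ge e^{-8z}=e^{-16/\sigma^2}$. □

*Proof (**of (ii)**).* Existence follows from (11), which interpolates $G$ for every $z>0$.

Now let $F(\xi)=\sum_mc_m\xi^m$ be any real power series with $F(\xi_k)=G(\xi_k)$ for all $k$. It converges at every node, so it is entire. Since $\Lambda(F)=\Lambda(G)$, Lemmas 5 and 6 give
$$\sum_m|c_m|\rho^m\ge e^{4.54z}\ge e^{0.16z}G(\rho).$$
As $0.16z>0.3/\sigma^2$, any nonzero harmonic $Y$ of order $N+1$ has the stated property. □

### A.4 Proofs for Section 4

*Proof (**of Proposition 1**).* We have $1-\xi_k/\xi_j=\frac{(j-k)(j+k+n-2)}{j(j+n-2)}$. For $k\le d$, Euler's product and [6, Theorem 3] give
$$\prod_{j>d}\Big(1-\frac{\xi_k}{\xi_j}\Big)=\frac{d!\,\Gamma(d+n-1)}{(d-k)!\,\Gamma(d+k+n-1)}=\frac{\lambda_k}{\lambda_0}.$$
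The series (3) converges for $|\xi|<\xi_{d+1}$, so it equals $1/\lambda_k$ at these nodes. Its coefficients satisfy $c_m\ge\lambda_0^{-1}\xi_{d+1}^{-m}>0$. It therefore diverges at $\xi_k$ for $k>d$, which is exactly where $\lambda_k=0$. □

The remaining proofs use Carlson's theorem [9, §5.81]: if a function is holomorphic on $\operatorname{Re}u\ge0$, is $O(e^{c|u|})$ there for some $c<\pi$, and vanishes at $u=0,1,2,\dots$, then it is identically zero.

*Proof (**of Theorem 3**).* Put $s=\log(1/r)$. Up to a positive constant, the values to be interpolated are $e^{s\nu_k}$.

Suppose that $s\ge\pi$. Let $T$ be a Cauchy variable with $\mathbb E\cos(\nu T)=e^{-s\nu}$ for $\nu\ge0$. By Lemma 3, the function
$$F(\xi)=2\cosh\big(s\sqrt{\xi+a^2}\big)-P_T(\xi)$$
takes the required values. Its $m$-th coefficient is at least $2C_m(s)-C_m(\pi)>0$.

Suppose instead that $s<\pi$ and that some $F$ with nonnegative coefficients takes these values. Given $\nu\in\mathbb C$, choose $k$ with $|\nu|+2a\le\nu_k\le|\nu|+2a+1$. Then
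$$|F(\nu^2-a^2)|\le F(\xi_k)=O(e^{s|\nu|}).$$
Carlson's theorem, with $u=\nu-a$, gives $F(\nu^2-a^2)=e^{s\nu}$ identically. This is impossible, since only the left side is even in $\nu$. □

*Proof (**of Theorem 4**).* Suppose that $F(\xi_k)=1/\lambda_k$ for all $k$, with all $c_m\ge0$. If infinitely many $c_m$ were positive, then $\lambda_k$ would decay faster than every power of $k$, and the kernel would be $C^\infty$. A Matérn kernel is not $C^\infty$ on the diagonal, so $F$ is a polynomial.

The kernel is a positive multiple of
$$\int_0^\infty e^{-z\|x-t\|^2/2}\,z^{-\alpha-1}e^{-\kappa^2/(2z)}\,dz .$$
By (2), we have $\lambda_k=L(\nu_k)$, where for some $c>0$
$$L(\nu)=c\int_0^\infty e^{-z}I_\nu(z)\,z^{-a-\alpha-1}e^{-\kappa^2/(2z)}\,dz .$$
For $p\ge1/2$ and real $\tau$, we have $|\Gamma(p+i\tau)|\ge\Gamma(p)/\sqrt{\cosh\pi\tau}$ [7, (5.6.7)]. Applied to the series for $I_\nu$, this gives $|I_\nu(z)|\le e^{\pi|\operatorname{Im}\nu|/2}I_0(z)$ for $\operatorname{Re}\nu\ge0$. Hence $L$ is holomorphic for $\operatorname{Re}\nu>0$, continuous up to the boundary, and $O(e^{\pi|\nu|/2})$.

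Carlson's theorem, with $u=\nu-a-1$, and analytic continuation now give
$$F(\nu^2-a^2)L(\nu)=1\qquad(\nu\ge0).$$
Thus $L$ has right derivative zero at $\nu=0$. On the other hand, $I_\nu\le I_0$ for $\nu\ge0$, and $\partial_\nu I_\nu|_{\nu=0}=-\mathcal K_0<0$. Fatou's lemma then gives $\liminf_{\nu\downarrow0}(L(0)-L(\nu))/\nu>0$, a contradiction. □

## References

1. R.K. Beatson and W. zu Castell. Thinplate Splines on the Sphere. arXiv:1801.01313, 2018.
2. E. De Vito, N. Mücke, and L. Rosasco. Reproducing Kernel Hilbert Spaces on Manifolds: Sobolev and Diffusion Spaces. arXiv:1905.10913, 2019.
3. T. Hangelbroek, F.J. Narcowich, and J.D. Ward. Polyharmonic and Related Kernels on Manifolds: Interpolation and Approximation. arXiv:1012.4852, 2010.
4. P. Hartman and G.S. Watson. "Normal" Distribution Functions on Spheres and the Modified Bessel Functions. *Annals of Probability*, vol. 2, pages 593–607, 1974.
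5. M.E.H. Ismail and D.H. Kelker. Special Functions, Stieltjes Transforms and Infinite Divisibility. *SIAM Journal on Mathematical Analysis*, vol. 10, pages 884–901, 1979.
6. H.Q. Minh, P. Niyogi, and Y. Yao. Mercer's Theorem, Feature Maps, and Smoothing. *Proceedings of COLT*, pages 154–168, 2006.
7. F.W.J. Olver, D.W. Lozier, R.F. Boisvert, and C.W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
8. A.J. Smola, B. Schölkopf, and K.-R. Müller. The Connection between Regularization Operators and Support Vector Kernels. *Neural Networks*, vol. 11, pages 637–649, 1998.
9. E.C. Titchmarsh. *The Theory of Functions*, 2nd edition. Oxford University Press, 1939.
10. G. Wahba. Spline Interpolation and Smoothing on the Sphere. *SIAM Journal on Scientific and Statistical Computing*, vol. 2, pages 5–16, 1981.
11. A.L. Yuille and N.M. Grzywacz. A Mathematical Analysis of the Motion Coherence Theory. *International Journal of Computer Vision*, vol. 3, pages 155–175, 1989.
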